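# An Elementary Convergence Proof for Gradient Dyna

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Dyna is a planning algorithm that evaluates a policy using an expectation model. Wan et al. [2019] proved that it converges with probability one, using the ODE method and the Borkar–Meyn stability theorem. The standard shorter route to such results uses the Robbins–Siegmund theorem, which rests on the convergence theorem for supermartingales. In this paper, we give a short proof that needs none of these results. In particular, we 1) obtain almost sure convergence of a stochastic recursion by expanding one square and one cube, and 2) apply this argument to each of the two updates of the algorithm. Beyond linear algebra, the only tools are the Cauchy–Schwarz inequality and Tonelli's theorem. The result is recovered at full strength, with no projection and no relation between the two stepsize sequences.

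## 1 Introduction

A planning agent must work with whatever model it has learned, so its updates should be stable even when that model is wrong. For expectation models, planning with TD(0) updates converges under suitable conditions on the model [Sutton et al., 2008], but it can diverge otherwise. Wan et al. [2019] introduced Gradient Dyna to remove this defect. Their main result, Theorem 6.1, says that its weights converge with probability one to the minimizer of a model-based projected Bellman error.

How much theory does this result need? The original proof refers to standard results for the convergence of an auxiliary matrix. For the weights, it invokes three results from Borkar [2008]: the Borkar–Meyn stability theorem, the ODE convergence theorem with a Lyapunov function, and the extension of the latter to vanishing perturbations.

We know of no later proof written for this algorithm, but general methods supply a shorter one. The simplest we know is the martingale approach of Gladyshev [1965] and Robbins and Siegmund [1971], which Vidyasagar [2023] develops as a replacement for the ODE method. It can be applied to the two updates in turn. (The two-time-scale theorem of Vidyasagar [2026] does not apply directly, since it requires the ratio of the stepsizes to vanish.) This approach leaves the passage to almost sure convergence to a martingale convergence theorem. So do the frameworks of Li and Milzarek [2022] and Karandikar et al. [2025].

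In this work, we replace that theorem by the binomial formula. We cap the norm of the error at one and cube it. The usual mean-square estimate then shows that the upward movements of this quantity have a finite sum, which leaves no room for oscillation.

The ingredients have a history. The mean-square estimate goes back to Robbins and Monro [1951]. The cube comes from Tao's [1997] variant of Barbălat's lemma, which says that a square-integrable function with bounded derivative tends to zero; see also Farkas and Wegner [2016]. Weighted square-summability and slow variation were combined to prove strong laws by Davenport et al. [1963] and Lyons [1988], and related lemmas on deterministic sequences are used in optimization [Alber et al., 1998; Mairal, 2013]. Our contribution is to cap the cube and estimate its increases in expectation. In this form the argument needs no prior bound on the iterates or the noise, and it proves the whole theorem in about a page.

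## 2 Problem Setting

We are given a discount factor $\gamma\in[0,1)$, a policy $\pi$, and a fixed expectation model $\{\hat{\mathbf x},\hat r\}$. The model maps a feature vector in $\mathbb R^m$ and an action to a predicted next feature vector and a predicted reward. It need not be linear or accurate.

At step $k=0,1,\dots$, search control draws $\boldsymbol\phi_k\sim\zeta$ and $A_k\sim\pi(\cdot\mid\boldsymbol\phi_k)$, independently of earlier draws. We call $(\boldsymbol\phi_k,A_k)$ *sample $k$*. Define

$$
\hat{\mathbf A}_k\doteq\boldsymbol\phi_k\big(\boldsymbol\phi_k-\gamma\hat{\mathbf x}(\boldsymbol\phi_k,A_k)\big)^\top,\qquad
\hat{\mathbf C}_k\doteq\boldsymbol\phi_k\boldsymbol\phi_k^\top,\qquad
\hat{\mathbf c}_k\doteq\hat r(\boldsymbol\phi_k,A_k)\boldsymbol\phi_k .
$$

Wan et al. work in a finite Markov decision process, where the outputs of the model are bounded, and their proof uses this bound explicitly. Our standing condition is weaker: $\hat{\mathbf x}(\boldsymbol\phi_k,A_k)$ and $\hat r(\boldsymbol\phi_k,A_k)$ have finite second moments. The three assumptions below are their Assumptions 2.2, 2.3 and 6.1.

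**Assumption 2.1.** *The feature vectors $\boldsymbol\phi_k$ are uniformly bounded.*

It follows that the i.i.d. triples $(\hat{\mathbf A}_k,\hat{\mathbf C}_k,\hat{\mathbf c}_k)$ have finite second moments. We denote their mean by $(\mathbf A,\mathbf C,\mathbf c)$.

**Assumption 2.2.** *The matrix $\mathbf C$ is invertible.*

**Assumption 2.3.** *The matrix $\mathbf A$ is invertible.*

Under these assumptions, $\mathbf C$ and $\mathbf H\doteq\mathbf A^\top\mathbf C^{-1}\mathbf A$ are symmetric and positive definite. The planning objective

$$
\text{MB-MSPBE}(\mathbf w)=(\mathbf c-\mathbf A\mathbf w)^\top\mathbf C^{-1}(\mathbf c-\mathbf A\mathbf w)
$$

therefore has the unique minimizer $\mathbf w^*\doteq\mathbf A^{-1}\mathbf c$.

Norms and inner products are Euclidean for vectors and Frobenius for matrices. All functions of the samples are taken to be measurable. We write $\mathbb E_k$ for the expectation over sample $k$ with the earlier samples held fixed. By Tonelli's theorem, $\mathbb E[\mathbb E_kX]=\mathbb E X$ for every nonnegative function $X$ of samples $0,\dots,k$.

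## 3 Squares and Cubes

Each update of Gradient Dyna eventually reduces its error on average, with a step that grows at most linearly in that error. The next proposition shows that these two properties are enough.

**Proposition 3.1.** *Let $e_{k+1}=e_k+a_kz_k$ in a Euclidean space, where $e_k$ is a function of the samples before $k$, $z_k$ is a function of the samples up to and including $k$, and $\mathbb E_k\|z_k\|^2<\infty$. Suppose*

1. *the stepsizes $a_k>0$ are deterministic, with $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$;*
2. *there are constants $\lambda,K>0$ such that, with probability one, for all but finitely many $k$,*

$$
\langle e_k,\mathbb E_kz_k\rangle\le-\lambda\|e_k\|^2
\qquad\text{and}\qquad
\mathbb E_k\|z_k\|^2\le K^2\max\{1,\|e_k\|^2\}.
\tag{1}
$$

*Then $e_k\to0$ with probability one.*

The time from which (1) holds may depend on the sample path. The statement is a consequence of the Robbins–Siegmund theorem. What we contribute is its direct proof, which is in the supplementary materials.

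### 3.1 Why a Cube?

We explain the idea informally. Expanding $\|e_k+a_kz_k\|^2$ and taking expectations gives

$$
\sum_k a_k\,\mathbb E\|e_k\|^2<\infty .
$$

This makes the error small along a subsequence, but it does not prevent the error from rising in between.

Near the origin, one step raises $\|e_k\|^2$ by at most about $a_k\|e_k\|$. These amounts need not be summable. The error is typically of order $\sqrt{a_k}$, and for $a_k=k^{-2/3}$ we get the harmonic series. The usual proofs therefore exploit cancellation between upward and downward steps, and this is where martingale convergence enters.

The same step raises $\|e_k\|^3$ by at most about $a_k\|e_k\|^2$, which is the quantity already known to be summable. No further cancellation is needed. Capping the norm at one lets us ignore all steps taken far from the origin, so no separate proof of stability is needed either.

## 4 Convergence of Gradient Dyna

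The algorithm maintains a weight vector $\mathbf w_k$ and an $m\times m$ matrix $\mathbf V_k$, which estimates $\mathbf V^*\doteq-\mathbf A^\top\mathbf C^{-1}$.

> **Algorithm 1** Gradient Dyna [Wan et al., 2019]
>
> Given $\mathbf w_0$ and $\mathbf V_0$, repeat for $k=0,1,\dots$
>
> 1. Draw sample $k$.
> 2. $\Delta_k\leftarrow\hat r(\boldsymbol\phi_k,A_k)+\gamma\mathbf w_k^\top\hat{\mathbf x}(\boldsymbol\phi_k,A_k)-\mathbf w_k^\top\boldsymbol\phi_k$
> 3. $\mathbf w_{k+1}\leftarrow\mathbf w_k-\alpha_k\mathbf V_k\Delta_k\boldsymbol\phi_k$
> 4. $\mathbf V_{k+1}\leftarrow\mathbf V_k+\beta_k\big((\gamma\hat{\mathbf x}(\boldsymbol\phi_k,A_k)-\boldsymbol\phi_k)\boldsymbol\phi_k^\top-\mathbf V_k\boldsymbol\phi_k\boldsymbol\phi_k^\top\big)$

Since $\Delta_k\boldsymbol\phi_k=\hat{\mathbf c}_k-\hat{\mathbf A}_k\mathbf w_k$, the two updates are

$$
\mathbf V_{k+1}=\mathbf V_k-\beta_k(\hat{\mathbf A}_k^\top+\mathbf V_k\hat{\mathbf C}_k),
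\qquad
\mathbf w_{k+1}=\mathbf w_k+\alpha_k\mathbf V_k(\hat{\mathbf A}_k\mathbf w_k-\hat{\mathbf c}_k).
\tag{2}
$$

The error of the first satisfies (1) at every step. The error of the second satisfies (1) once $\mathbf V_k$ is close to $\mathbf V^*$. Two applications of Proposition 3.1 thus give Theorem 6.1 of Wan et al.

**Theorem 4.1 (Convergence of Gradient Dyna).** *Let $\mathbf w_k$ and $\mathbf V_k$ be generated by Algorithm 1. If*

1. *Assumptions 2.1–2.3 are satisfied, and*
2. *the stepsizes $\alpha_k$ and $\beta_k$ are positive, with $\sum_k\alpha_k=\sum_k\beta_k=\infty$ and $\sum_k(\alpha_k^2+\beta_k^2)<\infty$,*

*then, from every $\mathbf w_0$ and $\mathbf V_0$, we have $\mathbf V_k\to\mathbf V^*$ and $\mathbf w_k\to\mathbf w^*$ with probability one.*

### 4.1 What Has Been Simplified?

Compared with the original proof, there is no differential equation, no scaled limit, no chain transitive set and no separate stability argument. The convergence of $\mathbf V_k$ is proved rather than quoted.

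The closer comparison is with the Robbins–Siegmund theorem. It concerns nonnegative adapted sequences satisfying

$$
\mathbb E_kX_{k+1}\le(1+f_k)X_k+g_k-d_k .
$$

It concludes that $X_k$ converges and $\sum_kd_k<\infty$, almost surely on the event that $\sum_k(f_k+g_k)<\infty$. With $X_k=\|e_k\|^2$, citing it gives Proposition 3.1 in a few lines. However, the cited theorem then supplies both stability and almost sure convergence, which are the difficult parts. The table compares the two routes when each is written out.

| Task | Robbins–Siegmund route | This paper |
|---|---|---|
| Use the form of the updates | Verify (1) and expand a square | The same |
| Handle exceptional paths | Stop the process | The same, with an indicator |
| Use the square expansion | Rescale and compensate to build a supermartingale | Sum a numerical inequality |
| Exclude oscillation | Prove the upcrossing inequality and deduce supermartingale convergence | Expand a cube |
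| Identify the limit | Undo the rescaling and compensation, then use $\sum_ka_k=\infty$ | Use $\sum_ka_k=\infty$ |

### 4.2 An Example on the Role of the Model

Some condition on the model, such as the boundedness used by Wan et al. or our second moments, is necessary. The mere existence of $\mathbf A$ and $\mathbf c$ does not suffice.

Take $m=1$, $\phi_k$ uniform on $(1,2)$, $\hat{\mathbf x}=0$, $\hat r(\phi,a)=(\phi-1)^{-2/3}$ and $\alpha_k=\beta_k=(k+1)^{-2/3}$. Assumptions 2.1–2.3 hold and $\mathbf c$ is finite. Also $\mathbf V_k\to-1$, since that half of the proof does not involve $\hat r$. The independent events $\{\alpha_k\hat r(\phi_k,A_k)\ge1\}$ have probabilities $1/(k+1)$, so by the second Borel–Cantelli lemma infinitely many occur almost surely. By (2), $\mathbf w_k$ cannot then be bounded with increments tending to zero, and so it does not converge.

## 5 Conclusion

In this paper, we proved the convergence of Gradient Dyna without the ODE method or any martingale convergence theorem. Expanding a square shows that the mean-square errors, weighted by the stepsizes, are summable. Expanding a capped cube turns that summability into almost sure convergence. The same argument handles both updates, whatever their relative speeds.

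## References

- Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81, 1998.
- V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.
- H. Davenport, P. Erdős and W. J. LeVeque. On Weyl's criterion for uniform distribution. *Michigan Mathematical Journal*, 10, 1963.
- B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly*, 123, 2016. arXiv:1411.1611.
- E. G. Gladyshev. On stochastic approximation. *Theory of Probability and Its Applications*, 10, 1965.
- R. L. Karandikar, B. V. Rao and M. Vidyasagar. Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343, 2025.
- X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.
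- R. Lyons. Strong laws of large numbers for weakly correlated random variables. *Michigan Mathematical Journal*, 35, 1988.
- J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. In *NIPS*, 2013.
- H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.
- R. S. Sutton, Cs. Szepesvári, A. Geramifard and M. Bowling. Dyna-style planning with linear function approximation and prioritized sweeping. In *UAI*, 2008. arXiv:1206.3285.
- G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5):698, 1997.
- M. Vidyasagar. Convergence of stochastic approximation via martingale and converse Lyapunov methods. *Mathematics of Control, Signals, and Systems*, 35, 2023. arXiv:2205.01303.
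- M. Vidyasagar. Convergence of two time-scale stochastic approximation: a martingale approach. arXiv:2603.14481, 2026.
- Y. Wan, Z. Abbas, A. White, M. White and R. S. Sutton. Planning with expectation models. In *IJCAI*, 2019. arXiv:1904.01191.

# Supplementary Materials

## 1 Proofs

**Proof of Proposition 3.1**

Fix positive integers $L$ and $N$, with $N$ large enough that $K^2a_k\le\lambda$ for all $k\ge N$. For $k\ge N$, let $I_k$ be the indicator of the event that $\|e_N\|\le L$ and (1) holds at times $N,\dots,k$. Then $I_k$ depends only on the samples before $k$, and $I_{k+1}\le I_k$. On almost every path, one of the countably many pairs $(L,N)$ gives $I_k=1$ for all $k\ge N$. It therefore suffices to show, for each pair, that $u_k\doteq I_k\|e_k\|\to0$ with probability one.

*The square.* Since $u_{k+1}\le I_k\|e_k+a_kz_k\|$, expanding the square and using (1) gives

$$
\mathbb E_ku_{k+1}^2\;\le\;u_k^2-2\lambda a_ku_k^2+K^2a_k^2(1+u_k^2)\;\le\;u_k^2-\lambda a_ku_k^2+K^2a_k^2 .
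$$

Let $q_k\doteq\mathbb Eu_k^2$. As $q_N\le L^2$, every $q_k$ is finite, and $\lambda a_kq_k\le q_k-q_{k+1}+K^2a_k^2$. Summing over $k$, and then using $\sum_ka_k=\infty$, we get

$$
\sum_{k\ge N}a_kq_k<\infty
\qquad\text{and}\qquad
\liminf_{k\to\infty}q_k=0 .
\tag{3}
$$

*The cube.* Let $y_k\doteq\min\{1,u_k\}$, and let $h_k\doteq\max\{0,y_{k+1}-y_k\}$ be its upward movement. The triangle inequality gives $h_k\le a_k\|z_k\|$. Moreover, $h_k=0$ unless $I_k=1$ and $\|e_k\|<1$, because otherwise $y_{k+1}=0$ or $y_k=1$. Hence (1) gives $\mathbb E_kh_k^2\le K^2a_k^2$, and Cauchy–Schwarz gives $\mathbb E_kh_k\le Ka_k$. Since $y_k+h_k\le1$,

$$
y_{k+1}^3\;\le\;(y_k+h_k)^3\;=\;y_k^3+3y_k^2h_k+(3y_k+h_k)h_k^2\;\le\;y_k^3+3y_k^2h_k+3h_k^2 .
$$

Sum this from any $n\ge N$ onward and take expectations. The added terms are nonnegative, $y_k$ depends only on the samples before $k$, and $y_k^3\le y_k^2\le u_k^2$. Therefore

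$$
\mathbb E\Big[\limsup_{k\to\infty}y_k^3\Big]\;\le\;q_n+3\sum_{k\ge n}\big(Ka_kq_k+K^2a_k^2\big).
$$

By (3), the right side has lower limit zero as $n\to\infty$. So $y_k\to0$, and hence $u_k\to0$, with probability one. **Q.E.D.**

**Proof of Theorem 4.1**

*The matrix.* Take $e_k=\mathbf V_k-\mathbf V^*$ and $a_k=\beta_k$. By (2),

$$
z_k=-(\hat{\mathbf A}_k^\top+\mathbf V^*\hat{\mathbf C}_k)-e_k\hat{\mathbf C}_k,
\qquad
\mathbb E_kz_k=-e_k\mathbf C ,
$$

where we used $\mathbf A^\top+\mathbf V^*\mathbf C=0$. The first inequality in (1) thus holds with $\lambda$ equal to the least eigenvalue of $\mathbf C$. For the second,

$$
\|z_k\|\le\big(\|\hat{\mathbf A}_k^\top+\mathbf V^*\hat{\mathbf C}_k\|+\|\hat{\mathbf C}_k\|\big)\max\{1,\|e_k\|\}.
$$

The coefficient of the maximum is a fixed square-integrable function of sample $k$, and we take $K^2$ to be its second moment. Proposition 3.1 gives $\mathbf V_k\to\mathbf V^*$ with probability one.

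*The weights.* Now take $e_k=\mathbf w_k-\mathbf w^*$ and $a_k=\alpha_k$. The matrix $\mathbf V_k$ depends only on the samples before $k$, and $\mathbf A\mathbf w^*=\mathbf c$. So by (2),

$$
z_k=\mathbf V_k\big((\hat{\mathbf A}_k\mathbf w^*-\hat{\mathbf c}_k)+\hat{\mathbf A}_ke_k\big),
\qquad
\mathbb E_kz_k=\mathbf V_k\mathbf Ae_k ,
$$

and $\mathbb E_k\|z_k\|^2$ is finite. Let $2\lambda>0$ be the least eigenvalue of $\mathbf H=-\mathbf V^*\mathbf A$. By the first part, with probability one, all large $k$ satisfy $\|\mathbf V_k\mathbf A+\mathbf H\|\le\lambda$ and $\|\mathbf V_k\|\le\|\mathbf V^*\|+1$. At every such $k$,

$$
\langle e_k,\mathbb E_kz_k\rangle=-e_k^\top\mathbf He_k+e_k^\top(\mathbf V_k\mathbf A+\mathbf H)e_k\le-\lambda\|e_k\|^2
$$

and, whatever the value of sample $k$,

$$
\|z_k\|\le(\|\mathbf V^*\|+1)\big(\|\hat{\mathbf A}_k\mathbf w^*-\hat{\mathbf c}_k\|+\|\hat{\mathbf A}_k\|\big)\max\{1,\|e_k\|\}.
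$$

Again take $K^2$ to be the second moment of the coefficient of the maximum. Then, with probability one, (1) holds for all but finitely many $k$. Proposition 3.1 gives $\mathbf w_k\to\mathbf w^*$ with probability one. **Q.E.D.**
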